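# The Optimal Excess Risk of Shallow Noise-Blind Denoisers on Sparse Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of curriculum training in diffusion models uses a single network, with one hidden layer and no noise-level input, to denoise sparse codes over $d$ orthonormal features. We determine how close such a network can come to the Bayes denoiser. Assume the noise range is polynomially bounded and extends by a polylogarithmic factor to both sides of the critical level at which a feature stops being detectable. The schedule of that analysis has this property for its fine features. Then the smallest normalized excess risk at width $m$ is $\Theta(m^{-2/\log d})$, for all $m$ between a fixed power of $d$ and $d^{c\log d}$. Thus polynomial width leaves a constant normalized excess risk, and reaching $\varepsilon\in[d^{-c},1]$ takes width $d^{\frac12\log(1/\varepsilon)\pm O(1)}$. The lower bound allows arbitrary weights and any activations of polynomial growth, so it holds for every curriculum and optimizer. The upper bound is a ReLU construction, not a training guarantee. A noise-level input, or a second hidden layer, gives inverse-polynomial excess risk at polynomial width.

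## 1. Introduction

A diffusion model asks one network to solve a denoising problem at every noise level. Anonymous (2026), which we call the *curriculum paper*, studies how the order of these problems affects training. Its data are sparse combinations of coarse and fine features. Its denoiser is a one-hidden-layer ReLU network of width $d^{1.1}$. The network is *blind*: it is never told the noise level.

That paper states that scheduling both the noise and the trainable neurons reduces the low-noise loss from $\Theta(d^{-2c_0})$ to $O(d^{-2})$, where $d^{-c_0}$ is the amplitude of the fine features. Its Appendix J compares the trained network with the Bayes denoiser in separate noise regimes. These regimes leave out a band of relative width $\delta$ around a critical noise level, where the Bayes denoiser switches from keeping a feature to discarding it. Two questions follow:

- **Limits of training:** Can a better curriculum, or a wider network, close this band and reach the Bayes risk?
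- **Limits of the architecture:** If not, exactly how does the best risk depend on the width?

We answer both for the data model of that paper, with noise ranges that surround the critical level (Condition 1).

1. **A lower bound for every training method.** Every shallow blind denoiser of width $m\le d^{(\log d)/4}$ has normalized excess risk $\Omega(m^{-2/\log d})$. At width $d^K$ with $K$ fixed, a network whose normalized excess risk is at most $\log^2d$ fails throughout a band of relative width $\Omega(e^{-2K})$ around the critical level.

2. **A matching construction.** ReLU networks attain $O(m^{-2/\log d})$ for $d^{K_0}\le m\le d^{c\log d}$, where $K_0$ is a constant. The rate, including the constant $2$ in its exponent, is therefore exact.

3. **A superpolynomial separation.** Noise conditioning and a second hidden layer each give normalized excess risk $d^{-c}$ at polynomial width. A shallow blind network needs width $d^{\Omega(\log d)}$ for the same accuracy.

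### 1.1. Related Works

**Blind Diffusion Models.** Sun et al. (2025) found that many generative denoisers work without noise conditioning. Kadkhodaie et al. (2026), Sahraee-Ardakan et al. (2026) and Shen (2026) study why, in large part through the fact that one high-dimensional sample can reveal its noise level. This is also true in our model. We show that a shallow network needs great width to use the information. Kang et al. (2026) study the width of denoisers one noise level at a time, and leave open the effect of sharing parameters across levels.

**Lower Bounds for Shallow Networks.** Eldan & Shamir (2016), Daniely (2017) and Bortolotto et al. (2026) separate one hidden layer from two, using oscillating targets designed to be hard. Here the target is dictated by the data model, and it is easy at each single noise level. Lemma 1 removes weight restrictions by comparing the trace and Frobenius norm of a low-rank matrix. This idea goes back to Welch (1974) and is applied to sums of ridge functions by Zhu & Ren (2026). We claim no novelty for it. Our construction writes a function of the norm as a Gaussian average of ridge functions, as in Barron (1993).

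**Thresholds and Fast Decreasing Functions.** The $\sqrt{2\log d}$ threshold for sparse signals is classical (Donoho & Johnstone, 1994), and related all-or-nothing transitions appear in Niles-Weed & Zadik (2020). The logarithmic cost of forcing an analytic function to decay exponentially is known from Ingham (1934) and Ivanov & Totik (1990), and our infinite product follows Ingham. Our contribution is to reduce blind denoising to an extremal problem of this type and to solve that problem up to constant factors.

## 2. Diffusion Model

Clean data $x_0\in\mathbb R^{d_1}$ are observed as $x_\tau=x_0+\tau\xi$, with $\xi\sim\mathcal N(0,I)$ and $\tau\in[\tau_{\min},\tau_{\max}]$. A denoiser $g$ has loss
$$\mathcal L(g;\tau)=\mathbb E\|g(x_\tau)-x_0\|^2 .$$
The minimizer at level $\tau$ is the Bayes denoiser $g_\tau^*(x)=\mathbb E[x_0\mid x_\tau=x]$. The excess loss of $g$ equals $\mathbb E\|g(x_\tau)-g^*_\tau(x_\tau)\|^2$. This is $\tau^4$ times the squared error of the score estimate $(g(x)-x)/\tau^2$.

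## 3. Main Theoretical Results

### 3.1. Key Theoretical Insights

**(I) The Bayes denoiser is a sharp switch in the noise level.** Suppose one coordinate of the input looks like an active feature. Just below the critical level, it almost certainly is one. Just above, it is almost certainly one of many noise spikes. The false alarms grow exponentially fast past the critical level, so a good denoiser must switch off exponentially fast.

**(II) A shallow network responds analytically to the noise level.** Fix that coordinate and average over the others. The mean output extends holomorphically to a half-plane in the inverse noise variance, with size about $\sqrt m$ at most.

**(III) Analytic functions must switch off early.** To decay fast enough past the critical level, the mean output must already be small before it. At width $d^K$ the lost band has relative width about $e^{-2K}$.

### 3.2. Definitions and Assumptions

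**Definition 1** (Shallow blind denoiser). A shallow blind denoiser of width $m$ is a map
$$g(x)=\sum_{i=1}^m v_i\,\sigma_i(\langle w_i,x\rangle).$$
The vectors $v_i,w_i\in\mathbb R^{d_1}$ are arbitrary, and the $\sigma_i$ are measurable functions of at most polynomial growth. It is a ReLU network if $\sigma_i(r)=\max(r-b_i,0)$ for all $i$.

**Definition 2** (Multi-scale sparse coding; Anonymous, 2026). The data are
$$x_0=\alpha_1\mathbf M_1z_1+\alpha_2\mathbf M_2z_2 .$$
The $2d$ columns of $\mathbf M_1,\mathbf M_2\in\mathbb R^{d_1\times d}$ are orthonormal. The entries of $z_1,z_2$ are independent. Each equals $+1$ or $-1$ with probability $p/2$ and is zero otherwise, where $p=C_z/d$. The amplitudes are $\alpha_1=\Theta(1)$ and $\alpha_2=\Theta(d^{-c_0})$, with $c_0\in(0,1)$.

Fix a scale $k\in\{1,2\}$ and write $\alpha,\mathbf M,z$ for $\alpha_k,\mathbf M_k,z_k$. Logarithms are natural. The *critical noise level* is
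$$\tau_*=\frac{\alpha}{\sqrt{2L}},\qquad L=\log\frac{2(1-p)}{p}=\log d+O(1).$$

**Definition 3** (Normalized excess risk). For a fixed $\nu\ge0$,
$$\mathcal R_\nu(g)=\frac1{\alpha^2}\int_{\tau_{\min}}^{\tau_{\max}}\mathbb E\big\|\mathbf M^\top\big(g(x_\tau)-g_\tau^*(x_\tau)\big)\big\|^2\Big(\frac{\tau_*}{\tau}\Big)^{\nu}\frac{d\tau}{\tau_*}.$$

The expectation is the directional error of the curriculum paper. The values $\nu=0,1,3$ give uniform, log-uniform and likelihood weighting. The normalization is such that ignoring the features altogether gives $\mathcal R_0=\Theta(1)$.

**Condition 1.** For some constant $C_0$,
$$d^{-C_0}\le\tau_{\min}/\tau_*\le L^{-3},\qquad L^3\le\tau_{\max}/\tau_*\le d^{C_0}.$$

The curriculum paper takes $d_1=\mathrm{poly}(d)$, $\tau_{\min}=\Theta(1/d_1)$ and $\tau_{\max}=\Theta(\alpha_1/\sqrt{\log d})$. This schedule satisfies Condition 1 for $k=2$. Throughout, $d$ is sufficiently large. Positive constants $c,C$ may change between uses and depend only on $\nu$ and the constants of the model.

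### 3.3. Excess Risk at Different Widths

**Theorem 1 (Lower Bound).** *Assume Condition 1. Every shallow blind denoiser of width $1\le m\le d^{(\log d)/4}$ satisfies*
$$\mathcal R_\nu(g)\ge c\,m^{-2/\log d}.$$

*Remark 1.* At width $d^K$ the bound is $ce^{-2K}$, which does not vanish as $d\to\infty$. It holds even if every output coordinate has its own $m$ neurons. For $\nu=3$ it shows that the weighted score error $\int\tau^{-3}\,\mathbb E\|g-g_\tau^*\|^2d\tau$, which enters Girsanov bounds for sampling, is $\Omega(e^{-2K}\log d)$.

**Theorem 2 (A Band of Failure).** *Assume Condition 1 and fix $K\ge0$. Let $g$ be a shallow blind denoiser of width at most $d^K$ with $\mathcal R_\nu(g)\le\log^2d$. Then, for $d\ge d_0(K)$ and a constant $c$ independent of $K$,*
$$\mathbb E\|\mathbf M^\top(g(x_\tau)-x_0)\|^2\ge c\,\alpha^2\qquad\text{whenever }|\tau/\tau_*-1|\le c\,e^{-2K}.$$

*Remark 2.* At $\tau=(1-\delta)\tau_*$ the Bayes error along $\mathbf M$ is at most $C\alpha^2d^{-\Omega(\delta^2)}$ (Appendix A.1). The network therefore misses features that are recoverable. For $k=2$, any network with loss $O(d^{-2c_0})$ at every level meets the risk hypothesis with $\nu=1$. Inside the band its loss is $\Omega(d^{-2c_0})$, the order that the curriculum paper attributes to standard training. Hence the margin $\delta$ in that paper cannot tend to zero at any polynomial width.

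**Theorem 3 (Matching Upper Bound).** *Assume Condition 1. There are constants $K_0,c,C$ such that, for $d^{K_0}\le m\le d^{c\log d}$, some blind one-hidden-layer ReLU network of width at most $m$ satisfies*
$$\mathcal R_\nu(g)\le C\,m^{-2/\log d}.$$

*Remark 3.* By Theorems 1 and 3, the least width that achieves $\mathcal R_\nu\le\varepsilon$ is $d^{\frac12\log(1/\varepsilon)\pm O(1)}$ for $d^{-c}\le\varepsilon\le1$. For small $\varepsilon$, each further factor of $d$ in width buys a factor of $e^2$ in risk, on average.

**Theorem 4 (Conditioning or Depth Removes the Barrier).** *Assume Condition 1.*

*(a) If the network may depend on $\tau$, then $d$ ridge units achieve $\mathcal R_\nu=0$, and $d^C$ ReLU units achieve $\mathcal R_\nu\le1/d$.*

*(b) A blind ReLU network with two hidden layers of width $d^C$ achieves $\mathcal R_\nu\le d^{-c}$.*

*Remark 4.* By Theorem 1, a shallow blind network needs width $d^{\Omega(\log d)}$ to match either part. Part (b) shows that the input contains enough information about $\tau$.

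**Corollary 1 (The Uniform-Noise Objective).** *Take the schedule of the curriculum paper, with $\tau_{\max}\le\alpha_1/(10\sqrt{\log d})$ and $\tau$ uniform. For $4d\le m\le d^{c\log d}$, the infimum over blind one-hidden-layer ReLU networks of width $m$ satisfies*
$$\inf_g\ \mathbb E_\tau\big[\mathcal L(g;\tau)-\mathcal L(g_\tau^*;\tau)\big]=\Theta\big(d^{-3c_0}\,m^{-2/\log d}\big).$$

*Remark 5.* Ignoring the fine features costs $\Theta(d^{-3c_0})$ in this objective. At polynomial width, no training method removes more than a fixed fraction, less than one, of that cost.

## 4. Conclusion

On sparse codes, for noise ranges that surround the critical level, the best shallow blind denoiser has normalized excess risk $\Theta(m^{-2/\log d})$ at widths from $d^{K_0}$ to $d^{c\log d}$. A curriculum can change which network is found, but it cannot improve this rate. Reaching the Bayes risk at polynomial width requires a change of architecture.

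## Impact Statement

This work is theoretical, and its scope is limited in three ways. It assumes orthonormal dictionaries and independent ternary codes. Its upper bounds concern representation, with unoptimized constants, and do not show that gradient descent finds these networks. Its lower bounds concern denoising and score error, and do not by themselves bound the quality of generated samples.

## Overview of Appendix

- **Appendix A** fixes notation and sketches the proofs.
- **Appendix B** proves the two lemmas behind the lower bounds.
- **Appendix C** proves Theorems 1 and 2.
- **Appendix D** proves Theorem 3.
- **Appendix E** proves Theorem 4 and Corollary 1.

## A. Notation and Proof Sketch

### A.1. Notation

Put $s=\tau_*^2/\tau^2$, and let $\mathbb E_s$ denote expectation at this level. Let $\mathbf m_j$ be the $j$-th column of $\mathbf M$. Define
$$y=\mathbf M^\top x_\tau/\alpha,\qquad f_j=\langle\mathbf m_j,g(x_\tau)\rangle/\alpha .$$
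Then $y=z+\xi'/\sqrt{2Ls}$ with $\xi'\sim\mathcal N(0,I_d)$. Write
$$\varphi_s(u)=\sqrt{Ls/\pi}\,e^{-Lsu^2},\qquad E_\pm=e^{L(s(\pm2u-1)-1)}.$$
By Bayes' rule, the density of $y_j$ and the posterior mean of $z_j$ at $y_j=u$ are
$$q_s(u)=(1-p)\varphi_s(u)(1+E_++E_-),\qquad h_s(u)=\frac{E_+-E_-}{1+E_++E_-}.$$
Therefore
$$\mathcal R_\nu(g)=\sum_j\int\mathbb E_s\big(f_j-h_s(y_j)\big)^2\,\mu(ds),\qquad\mu(ds)=\tfrac12s^{(\nu-3)/2}ds. \tag{1}$$
The range of $s$ contains $[L^{-6},L^6]$ and is contained in $[d^{-2C_0},d^{2C_0}]$.

Define the *switch* $\Lambda(t)=(1+e^{-L(t-1)})^{-1}$. For $u\ge1/2$ and $t=s(2u-1)$ we have $\Lambda(t)=E_+/(1+E_+)$ and $(1-p)\varphi_s(u)E_+=\frac p2\varphi_s(u-1)$. Hence
$$d\,q_s(u)\asymp\frac{\varphi_s(u-1)}{\Lambda(t)},\qquad|h_s(u)-\Lambda(t)|\le2E_-\le2e^{-L-Ls}. \tag{2}$$

Jensen's inequality gives $\mathbb E_sh_s^2\le p$. The bound $q_s\ge(1-p)\varphi_s$ gives $\mathbb E_sh_s^2\le\frac{p^2}{1-p}\sinh(2Ls)$. Thus
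$$d\,\mathbb E_sh_s^2\le C_z\ \text{ for all }s,\qquad d\,\mathbb E_sh_s^2\le CLs\,d^{-1/2}\ \text{ for }s\le\tfrac14. \tag{3}$$
In particular, $\mathcal R_0(0)\le C$. For $s>1$, thresholding $|y_j|$ at $(1+1/s)/2$ has total squared error at most $Ce^{-L(s-1)^2/(4s)}$, by the Gaussian tail bound. This gives the Bayes bound in Remark 2.

The poles of $\Lambda$ are $1+(2n+1)\pi i/L$ for $n\in\mathbb Z$, each with residue $1/L$. If $\arg t=\pm2\pi/L$ and $L|\mathrm{Re}\,t-1|\le1$, then $L|\mathrm{Im}\,t|=2\pi+O(1/L)$. So these two rays stay at distance at least $1/L$ from the poles, and on them
$$|\Lambda(t)|\le C\min(1,e^{L(\mathrm{Re}\,t-1)}),\qquad|1-\Lambda(t)|\le C\min(1,e^{-L(\mathrm{Re}\,t-1)}). \tag{4}$$

### A.2. Proof Sketch

**Step 1: Reduction to one variable.** By (1) and (2), the mean output given $y_j\approx1$ must approximate $\Lambda$ in $L^2$ with weight $1/\Lambda$. By Lemma 1, this mean output is holomorphic in a sector and has size about $\sqrt m$ at most.

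**Step 2: The extremal problem.** Lemma 2 shows that a function of squared size $e^{\kappa L}$ has error $\Omega(e^{-2\kappa})$. Lemmas 3 and 4 construct a function that matches this bound.

**Step 3: Back to networks.** We evaluate that function at a noise level estimated from $\|y\|^2$. Laplace inversion writes the result as an average of ridge functions, and sampling from the average gives a finite network.

## B. Technical Lemmas

**Lemma 1** (Analytic response). *Let $f$ be a sum of $m$ ridge functions of polynomial growth, let $\xi$ be a standard Gaussian vector, and let $s_0>0$. The function $F(s)=\mathbb Ef(\xi/\sqrt s)$, for $s\ge s_0$, extends holomorphically to $\mathrm{Re}\,s>s_0/2$. For $\mathrm{Re}\,s\ge s_0$,*
$$|F(s)|^2\le m\,(|s|/s_0)^2\,\mathbb Ef(\xi/\sqrt{s_0})^2.$$

*Proof.* Rescale so that $s_0=1$. Write $f=\sum_i\sigma_i(\langle w_i,\cdot\rangle)$ with unit vectors $w_i$, and expand $\sigma_i=\sum_na_{in}\mathrm{He}_n/\sqrt{n!}$ in Hermite polynomials. Then
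$$\mathbb Ef(\xi)^2=\sum_nN_n,\qquad N_n=\sum_{i,i'}a_{in}a_{i'n}\langle w_i,w_{i'}\rangle^n\ge0.$$
The matrix $\sum_ia_{i,2r}\,w_i^{\otimes r}(w_i^{\otimes r})^\top$ has rank at most $m$, trace $\sum_ia_{i,2r}$, and squared Frobenius norm $N_{2r}$. Hence $(\sum_ia_{i,2r})^2\le mN_{2r}$.

For $s\ge1$, the law $\mathcal N(0,1/s)$ has bounded density with respect to $\mathcal N(0,1)$, so we may integrate term by term. Odd terms vanish, and $\mathrm{He}_{2r}$ has mean $(2r-1)!!\,(1/s-1)^r$. Since $(2r-1)!!\le\sqrt{(2r)!}$,
$$F(s)=\sum_rc_r(1/s-1)^r\quad\text{with}\quad\sum_rc_r^2\le m\,\mathbb Ef(\xi)^2.$$
Now use Cauchy–Schwarz and $1-|1/s-1|^2=(2\,\mathrm{Re}\,s-1)/|s|^2$. ∎

Define the sector and the weighted error
$$\Sigma=\Big\{L^{-4}\le|t|\le L^4,\ |\arg t|\le\frac\pi2-\frac1L\Big\},\qquad J(G)=\int_{L^{-4}}^{L^4}\frac{(G-\Lambda)^2}{\Lambda}\,e^{-2t-2/t}\,dt.$$

**Lemma 2** (Cost of a switch). *Let $L$ be large and $1\le\kappa\le L$. Let $G$ be holomorphic near $\Sigma$ and real on the real axis, with $|G|^2\le e^{\kappa L}$ on $\Sigma$. There is an absolute constant $c_1>0$ such that, with $\rho=c_1e^{-2\kappa}$:*

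*(a) $|G(t)|\le C\big(1+\sqrt{J(G)/\rho}\big)e^{-L\rho/5}$ for real $t$ with $|t-1|\le\rho/2$;*

*(b) $J(G)\ge c\,e^{-2\kappa}$.*

*Proof.* Write $J=J(G)$, and let $\Sigma_+$ be the upper half of $\Sigma$. On the closed first quadrant put
$$\phi(t)=(t-1)\log\frac{t-1}{t+1},$$
with the argument in $[0,\pi]$. This function is continuous and bounded by an absolute constant $C_\phi$. Let $A=2\kappa+A_0$, where $A_0\ge C_\phi+20$ is a constant, and define
$$\Psi(t)=\exp\Big(\frac{iL}{2\pi}\big(\phi(t)+A\log t\big)-t-\frac1t\Big).$$

*On the real axis.* For $t>0$ we have $|\Psi|^2=\max(1,e^{-L(t-1)})\,e^{-2t-2/t}$. Hence
$$\int_{L^{-4}}^{L^4}|(G-\Lambda)\Psi|^2dt\le J,\qquad\Lambda|\Psi|\le e^{-t-1/t}. \tag{5}$$

*On the rest of $\partial\Sigma_+$.* On the slanted ray, $\log|\Psi|\le\frac{C_\phi L}{2\pi}-\frac{AL}4+\frac A{2\pi}$. On the two arcs, $\mathrm{Re}(t+1/t)\ge L^3/2$. In both cases
$$|G\Psi|\le e^{-3L}. \tag{6}$$
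This part of the boundary has length $O(L^4)$ and distance at least $1/2$ from the point $1$.

*Near $t=1$.* Let $t=1+w$ with $|w|\le1/2$ and $\mathrm{Im}\,w\ge0$. We have
$$\mathrm{Re}\,w\cdot\arg w\le\mathrm{Im}\,w,\qquad|\mathrm{Im}(w\log(2+w))|\le C\,\mathrm{Im}\,w,\qquad\arg(1+w)\le(1+2|w|)\,\mathrm{Im}\,w.$$
It follows that
$$\mathrm{Im}(\phi+A\log t)\le\big(\log|w|+A+2A|w|+C\big)\,\mathrm{Im}\,w.$$
Choose $\rho=e^{-A-A_1}$ with $A_1$ a large constant. For $|w|\le\rho$ the bracket is at most $-2\pi$, so
$$|\Psi(1+w)|\ge c\,e^{L\,\mathrm{Im}\,w}. \tag{7}$$

*Proof of (a).* Apply Cauchy's formula on $\Sigma_+$ to $G\Psi\,\rho/(t-1+i\rho)$. By (5), this function has $L^2$ norm at most $\sqrt J+\sqrt{\pi\rho}$ on the real segment. The Cauchy kernel at $1+w$ has $L^2$ norm at most $\sqrt{\pi/\mathrm{Im}\,w}$. Using (6), (7) and reflection, we get, for $w=\rho e^{i\vartheta}$,
$$|G(1+w)|\le C\big(1+\sqrt{J/\rho}\big)\,|\sin\vartheta|^{-1/2}e^{-L\rho|\sin\vartheta|}.$$
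The function $\log|G|$ is subharmonic. At points with $|w|\le\rho/2$, the Poisson kernel of the disc $|w|\le\rho$ lies between $1/3$ and $3$. The mean of $|\sin\vartheta|$ is $2/\pi>3/5$, and $\log|\sin\vartheta|$ is integrable. This proves (a).

*Proof of (b).* First suppose that $L\rho$ exceeds a large absolute constant. If $J\ge\rho$ we are done. Otherwise (a) gives $|G|\le1/4$ on $[1,1+\rho/2]$. There $\Lambda\ge1/2$, so $J\ge c\rho$.

In the remaining case $Le^{-2\kappa}$ is bounded. By increasing the constant $A_0$ we can make $Y=Le^{-A}$ smaller than any prescribed constant, and (5) and (6) still hold. Put $\Psi_1=\Psi/(t-1+i/L)$. Cauchy's theorem and (6) give
$$\Big|\int_{L^{-4}}^{L^4}G\Psi_1\,dt\Big|\le e^{-2L}.$$

To evaluate $\int_0^\infty\Lambda\Psi_1\,dt$, rotate the contour to the ray $\arg t=2\pi/L$. The factor $e^{-t-1/t}$ justifies this. Exactly one pole is crossed, namely $t_0=1+i\pi/L$. Since $|\Psi(t_0)|\ge c\sqrt L\,e^{-A/2}$, its residue has modulus at least $c\sqrt Y$.

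On the ray, $\frac L{2\pi}\mathrm{Im}\,t\le|t|\le1+|t-1|$. Therefore
$$|\Psi(t)|\le e^{-A}\,e^{C_\phi}\Big|\frac{t+1}{t-1}\Big|\max\big(1,e^{-L(\mathrm{Re}\,t-1)/2}\big)\,|e^{-t}|.$$
With (4), this gives $|\Lambda\Psi_1|\le Ce^{-A}|t-1|^{-2}$. The integral over the ray is thus at most $CLe^{-A}=CY$.

By (5), the parts of the real integral outside $[L^{-4},L^4]$ contribute $O(e^{-L^4})$. Also $\sqrt Y\ge ce^{-L}$. For $Y$ small enough we conclude that
$$c\sqrt Y\le\Big|\int_{L^{-4}}^{L^4}(G-\Lambda)\Psi_1\,dt\Big|\le\sqrt{J}\,\sqrt{\pi L}.$$
Hence $J\ge ce^{-A}$. ∎

## C. Lower Bounds

We may assume $\mathcal R:=\mathcal R_\nu(g)\le\log^2d$, since Theorem 1 is otherwise trivial. Write $m=d^K$, adding zero neurons if necessary. By (1) and (3), some $s_0\in[L^{-6},2L^{-6}]$ satisfies $\sum_j\mathbb E_{s_0}f_j^2\le L^C$. Define
$$F_{j,u}(s)=\mathbb E_s[f_j\mid y_j=u],\qquad Q_{j,u}=\mathbb E_{s_0}[f_j^2\mid y_j=u].$$

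Condition on $y_j=u$ and on all code entries other than $z_j$. Then $x_\tau$ is a fixed vector plus $\tau_*/\sqrt s$ times a standard Gaussian vector in $\mathbf m_j^\perp$. The output $f_j$ is a sum of $m$ ridge functions of that Gaussian vector. The other code entries take finitely many values, and their law does not depend on $u$ or $s$. Averaging Lemma 1 over them shows that $F_{j,u}$ extends holomorphically, with
$$|F_{j,u}(s)|^2\le m(|s|/s_0)^2Q_{j,u}\qquad(\mathrm{Re}\,s\ge s_0). \tag{8}$$

Let $I=[1-L^{-1/2},1+L^{-1/2}]$. For $u\in I$ put $G_{j,u}(t)=F_{j,u}(t/(2u-1))$. If $t\in\Sigma$, then $\mathrm{Re}\,t/(2u-1)\ge L^{-5}/4\ge s_0$, so (8) applies.

Write $\mathrm{avg}$ for the uniform average over $(j,u)\in[d]\times I$. Since $q_{s_0}\ge c\sqrt{Ls_0}$ on $I$, we have $\mathrm{avg}\,Q_{j,u}\le L^C$.

Next, by (1) and Jensen's inequality,
$$\mathcal R\ge\sum_j\int_I\int\big(F_{j,u}(s)-h_s(u)\big)^2q_s(u)\,\mu(ds)\,du.$$
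For $u\in I$ and $t=s(2u-1)$, the estimates (2) give
$$d\,q_s(u)\,s^{(\nu-3)/2}\ge\frac{c\sqrt L\,e^{-2t-2/t}}{\Lambda(t)},\qquad\frac{(h_s(u)-\Lambda(t))^2}{\Lambda(t)}\le8e^{-L}.$$
As $|I|=2L^{-1/2}$, we obtain $\mathrm{avg}\,J(G_{j,u})\le C(\mathcal R+1/d)$.

By Markov's inequality, at least half of the pairs $(j,u)$ satisfy both
$$Q_{j,u}\le L^C\qquad\text{and}\qquad J(G_{j,u})\le C(\mathcal R+1/d).$$
Call these pairs *good*. For a good pair, (8) gives $|G_{j,u}|^2\le mL^C\le e^{\kappa L}$ on $\Sigma$, with $\kappa=K+C\le L$.

**Proof of Theorem 1.** Apply Lemma 2(b) to one good pair. This gives $\mathcal R+1/d\ge ce^{-2K}$. Since $e^{-2K}=m^{-2/\log d}\ge d^{-1/2}$, the term $1/d$ can be absorbed. ∎

**Proof of Theorem 2.** Here $\rho\asymp e^{-2K}$ is fixed and $J(G_{j,u})\le CL^2$ for good pairs. For large $d$, Lemma 2(a) gives $|G_{j,u}|\le1/2$ on $|t-1|\le\rho/2$. If $|\tau/\tau_*-1|\le\rho/10$, then $s(2u-1)$ lies in this interval for every $u\in I$.

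Given $z_j=1$ and $y_j=u$, the mean of $f_j$ is $F_{j,u}(s)$. For a good pair, the conditional mean of $(f_j-z_j)^2$ is therefore at least $1/4$. Since $\varphi_s(u-1)\ge c\sqrt L$ on $I$,
$$\sum_j\mathbb E_s(f_j-z_j)^2\ge\frac p2\cdot c\sqrt L\cdot\frac{d|I|}2\cdot\frac14\ge c.\qquad∎$$

## D. Upper Bound

Fix $\varepsilon\in[d^{-1/4},1]$ and put
$$X=L\varepsilon,\qquad N=\lceil X\rceil,\qquad\Omega=\max(0,\log(1/X)).$$
We work in the variable $\zeta=\frac L{2\pi}\log t$, in which the switch is $\ell(\zeta)=\Lambda(e^{2\pi\zeta/L})$. In this appendix $x$ is a real variable and $x_-=\max(-x,0)$.

### D.1. A Multiplier with One-Sided Decay

**Lemma 3.** *There is an entire function $W$, nonnegative on $\mathbb R$, with $W(0)=1$ and $\int_{\mathbb R}W\ge c$, such that*
$$|W(x+iv)|\le\exp\big(C_1N-\pi x_--N^{1/4}|x|^{3/4}-x^2/L\big)\qquad(|v|\le1), \tag{9}$$
$$\int|W(x+iv)|\,dx\le e^{CL}(L/N)^{L/4}\qquad(|v|\le L/4+1). \tag{10}$$

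*Proof.* Let $n_1=\lceil L\rceil$, let $b$ be a large constant, and write $\mathrm{sinc}\,\zeta=\sin\zeta/\zeta$. Define
$$\Phi(\zeta)=\prod_{n\ge1}\mathrm{sinc}^2\big(e\zeta n^{-4/3}\big),\qquad\Pi(\zeta)=\prod_{n=N}^{n_1}\cos^2\frac\zeta{2n},\qquad W(\zeta)=e^{\pi\zeta/2-b\zeta^2/L}\,\Phi(\zeta/N)^N\,\Pi(\zeta).$$
Clearly $W\ge0$ on $\mathbb R$ and $W(0)=1$. On a fixed small interval around $0$, each of the three factors is at least $1/2$. Hence $\int W\ge c$.

We have $|\mathrm{sinc}\,\zeta|\le e^{|\mathrm{Im}\,\zeta|}\min(1,1/|\zeta|)$. Using the second bound in the minimum for $n\le|x|^{3/4}$ gives
$$|\Phi(x+iv)|\le e^{C|v|}\min\big(1,e^{2-2|x|^{3/4}}\big). \tag{11}$$
Also $\log|\Pi(x+iv)|\le|v|\sum_{n=N}^{n_1}1/n\le|v|(\log(L/N)+C)$. Integrating the Gaussian factor now proves (10).

For (9), we claim that when $|v|\le1$,
$$\log|\Pi(x+iv)|\le-\frac\pi2|x|+C\Big(N+\sqrt{|x|}\log(2+|x|)+\frac{x^2}L\Big). \tag{12}$$
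Each factor of $\Pi$ has modulus $\cos^2\frac x{2n}+\sinh^2\frac v{2n}\le\cos^2\frac x{2n}+n^{-2}$. So $\Pi$ is bounded on this strip, which settles the cases $|x|\le2$ and $|x|\ge L^2$.

Otherwise put $n_0=\max(N,\lceil\sqrt{|x|}\rceil)\le n_1$ and $\psi(r)=\log\max(\cos^2r,1/|x|)\le0$. The factors with $n<n_0$ have bounded product. A factor with $n\ge n_0$ is at most $e^{\psi(|x|/2n)}(1+|x|/n^2)$. On $[0,\sqrt{|x|}/2]$, the function $\psi$ has total variation $O(\sqrt{|x|}\log|x|)$. Comparing the sum over $n$ with an integral, and substituting $r=|x|/2n$, gives
$$\log|\Pi|\le\frac{|x|}2\int_{|x|/2n_1}^{|x|/2n_0}\frac{\psi(r)}{r^2}\,dr+C\sqrt{|x|}\log|x|.$$

By periodicity and integration by parts,
$$\int_0^\infty\frac{\log\cos^2r}{r^2}\,dr=\int_0^{\pi/2}\frac{\log\cos^2r}{\sin^2r}\,dr=-\pi.$$
Replacing $\log\cos^2r$ by $\psi(r)$ changes this integral by $O(|x|^{-1/2})$. Removing $(0,a)$ changes it by $O(a)$, and removing $(a,\infty)$ changes it by $O(1/a)$. This proves (12).

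Finally, $\frac\pi2(x-|x|)=-\pi x_-$ and $C\sqrt{|x|}\log(2+|x|)\le|x|^{3/4}+C'$. So (11) and (12) give (9) once $b$ is large. ∎

### D.2. Approximating the Switch

Let $\lambda\ge2(\nu+1)$ be a constant, chosen in D.3. Take a constant $c_\lambda>0$ with $\sqrt{c_\lambda}+\lambda c_\lambda\le1/4$. Define
$$\omega(x)=\sqrt{|x|/N}+\lambda|x|/L,\qquad\eta(\zeta)=\exp\big(-\omega(\max(\zeta,-c_\lambda L^2))\big).$$

**Lemma 4.** *There is an entire function $S$, real on $\mathbb R$, such that*
$$|S(\zeta)-\ell(\zeta)|\le C\min(1,\sqrt X)\sqrt{\ell(\zeta)}\,\eta(\zeta)\qquad(\zeta\in\mathbb R), \tag{13}$$
$$|S(\zeta)|\le B:=e^{CL}\varepsilon^{-L/4}\qquad(|\mathrm{Im}\,\zeta|\le L/4+1). \tag{14}$$

*Proof.* We first collect estimates for real $\zeta$ and $x$. Since $(\log\ell)'=2\pi t(1-\Lambda(t))\in[0,2\pi]$ and $\omega$ is subadditive,
$$\ell(\zeta-x)\le\ell(\zeta)e^{2\pi x_-},\qquad\ell(\zeta)\ge\tfrac12e^{-2\pi\zeta_-},\qquad\eta(\zeta-x)\le\eta(\zeta)e^{\omega(x)}. \tag{15}$$

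For $\zeta\le0$ we have $\ell\le e^{-\min(|\zeta|,L)/2}$ and $\eta\ge e^{-L/4}$. It follows that $\sqrt\ell\le C\eta$ there. For $v\in\{0,\pm1\}$, (4) gives $|\ell(\zeta+iv)|\le C\ell(\zeta)$. For $\zeta\ge0$ it also gives $|1-\ell(\zeta+iv)|\le Ce^{-\pi\zeta}\le C\eta(\zeta)$.

These imply, for $v\in\{0,\pm1\}$,
$$\big|\ell(\zeta-x+iv)-\mathbf 1_{\zeta>0}\big|\le C\sqrt{\ell(\zeta)}\,\eta(\zeta)\,e^{\pi x_-+\omega(x)}. \tag{16}$$
Indeed, for $\zeta\le0$ the left side is at most $C\sqrt{\ell(\zeta)}\,e^{\pi x_-}\sqrt{\ell(\zeta-x)}$. If $\zeta-x\le0$, the last factor is at most $C\eta(\zeta-x)\le C\eta(\zeta)e^{\omega(x)}$. If not, then $|x|\ge|\zeta|$, so $\eta(\zeta)e^{\omega(x)}\ge1$. For $\zeta>0$, apply the same two cases to $1-\ell$ and use $\ell(\zeta)\ge1/2$.

Let $D=(2C_1)^{4/3}$, and let $P(x)=W(x-DN)/\int W$, which is a probability density. We claim that
$$\int P(x)\,e^{\pi x_-+\omega(x)}\,dx\le C. \tag{17}$$
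On $[0,2DN]$ the exponential is bounded. Elsewhere $x'=x-DN$ satisfies $|x'|\ge DN$. Then (9) gives $W(x')e^{\pi x_-}\le\exp(-\frac12|x'|^{3/4}-x'^2/L)$, while $\omega(x)\le C+\sqrt{|x'|}+\lambda|x'|/L$. This proves (17).

Now define
$$\mathcal K(x)=W(x)\frac{\sin\Omega x}{\pi x}+\beta P(x),\qquad S(\zeta)=\int_{\mathbb R}\ell(x)\,\mathcal K(\zeta-x)\,dx,$$
where $\beta$ is chosen so that $\int\mathcal K=1$. Since $\mathcal K$ is entire with Gaussian decay on horizontal strips, $S$ is entire.

If $X\ge1$, then $\Omega=0$ and $\mathcal K=P$. In this case (13) follows from (16) and (17).

If $X<1$, then $N=1$ and $e^{-\Omega}=X$. Let $U$ be meromorphic on the strip $|\mathrm{Im}\,x|\le1$, with Gaussian decay and finitely many simple poles $x_r$, none on the lines $\mathrm{Im}\,x=0,\pm1$. Split the sine into two exponentials and shift one contour up and the other down. This gives
$$\Big|\int U(x)\frac{\sin\Omega x}{\pi x}dx-U(0)\Big|\le\sum_r|\mathrm{Res}_{x_r}U|\,\frac{e^{-\Omega|\mathrm{Im}\,x_r|}}{|x_r|}+X\sum_\pm\int|U(x\pm i)|\,dx. \tag{18}$$
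Taking $U=W$ shows that $|\beta|\le CX$.

Next take $U(x)=(\ell(\zeta-x)-\mathbf 1_{\zeta>0})W(x)$. By (9) and (16), the last term of (18) is at most $CX\sqrt{\ell(\zeta)}\,\eta(\zeta)$. The only poles of $\ell$ in the strip are $\frac L{2\pi}\log(1\pm i\pi/L)=\pm\frac i2+O(1/L)$, and their residues are bounded. Since $\Omega\le L$, (9) and (15) bound the residue terms by
$$C\sqrt X\,e^{-\pi\zeta_--\omega(\zeta)}\le C\sqrt X\sqrt{\ell(\zeta)}\,\eta(\zeta).$$
By (16) and (17), the term $\beta P$ contributes at most $CX\sqrt{\ell(\zeta)}\,\eta(\zeta)$. As $U(0)=\ell(\zeta)-\mathbf 1_{\zeta>0}$ and $\int\mathcal K=1$, this proves (13).

Finally, $|\sin(\Omega\zeta)/\zeta|\le\Omega e^{\Omega|\mathrm{Im}\,\zeta|}$, and $e^\Omega L/N\le1/\varepsilon$ in both cases. So (10) gives (14). ∎

### D.3. An Ideal Blind Denoiser

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[3/4,5/4]$ and supported in $[2/3,4/3]$. Let $\gamma=d^{-A_2}$ for a constant $A_2$. Define
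$$H(u,\theta)=\frac{\chi(u)}{(1+\gamma\theta)^2}\,S\Big(\frac L{2\pi}\log\frac{2u-1}{\theta+\gamma}\Big),\qquad\theta(y)=\frac{2L\|y\|^2}d,$$
$$\tilde f_j(y)=H(y_j,\theta(y))-H(-y_j,\theta(y)),\qquad\tilde g=\alpha\mathbf M\tilde f.$$

**Lemma 5.** *If $\lambda$ and $A_2$ are large enough constants and $S$ satisfies (13), then $\mathcal R_\nu(\tilde g)\le C\varepsilon+d^{-c}$.*

*Proof.* The measure $\mu$ has mass at most $d^{C_2}$, where $C_2$ depends only on $C_0$ and $\nu$. Call a mean squared error *negligible* if it is at most $d^{-C_2-2}$ for every coordinate and level. Such an error contributes at most $1/d$ to (1). We compare both $h_s$ and $\tilde f_j$ with
$$h_s^\circ(u)=\chi(u)\Lambda(s(2u-1))-\chi(-u)\Lambda(s(-2u-1)).$$

*Comparison with $h_s$.* By (2),
$$|h_s^\circ-h_s|\le2e^{-L-Ls}\chi(|u|)+(1-\chi(|u|))\,|h_s|.$$
Since $q_s\le\sqrt{Ls}$, the first term contributes at most $Cd^{-1}\int\sqrt{Ls}\,e^{-2Ls}\mu(ds)\le CL^{3/2}/d$. For $s\le1/4$, the second contributes $O(Ld^{-1/2})$ by (3). For $s\ge1/4$, Jensen's inequality bounds its mean square by
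$$\mathbb E_s\big[z_j^2\,\mathbf 1\{||y_j|-1|>1/4\}\big]\le2p\,e^{-Ls/16}.$$
The total contribution is $O(d^{-1/64})$.

*Estimating the noise level.* With probability at least $1-e^{-cL^2}$, we have $\|z\|\le L$ and $|\|\xi'\|-\sqrt d|\le L$. All outputs are bounded, so the complementary event is negligible. On this event $\theta\le d^C$, so dropping the factor $(1+\gamma\theta)^{-2}$ is negligible when $A_2$ is large. Put $\hat s=1/(\theta+\gamma)$. The triangle inequality for $\|y\|$ gives
$$|\log(\hat s/s)|\le d^{-1/4}\ \text{ if }s\le d^{1/4},\qquad\hat s\ge d^{1/4}/2\ \text{ if }s>d^{1/4}.$$

*Comparison with $\tilde f_j$.* By symmetry, consider $u=y_j\in[2/3,4/3]$. Let $t=s(2u-1)$, $\zeta=\frac L{2\pi}\log t$ and $\hat\zeta=\zeta+\frac L{2\pi}\log(\hat s/s)$. We must bound $|S(\hat\zeta)-\ell(\zeta)|$.

If $s>d^{1/4}$, then $\zeta,\hat\zeta\ge L^2/30$. By (13) the difference is $O(e^{-\lambda L/30})$, which is negligible when $\lambda$ is large.

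If $s\le d^{1/4}$, then $|\hat\zeta-\zeta|\le Ld^{-1/4}\le\min(1,\sqrt X)$. We have $\ell'=2\pi t\ell(1-\ell)\le C\sqrt\ell\,\eta$. This follows from $\sqrt\ell\le C\eta$ when $\zeta\le0$, and from $t(1-\ell)\le e^{-\pi\zeta}$ when $\zeta\ge0$. By (15), $\sqrt\ell\,\eta$ changes by a bounded factor under shifts of length at most $1$. So (13) gives
$$|S(\hat\zeta)-\ell(\zeta)|^2\le C\min(1,X)\,\ell(\zeta)\,\eta(\zeta)^2.$$

Insert this in (1). The factor $\ell(\zeta)=\Lambda(t)$ cancels the denominator in (2). Change variables from $s$ to $\zeta$ and integrate over $u$ at fixed $t$, where $s\asymp t$. The contribution is at most
$$\frac{C\min(1,X)}L\int_{|\zeta|\le CL^2}\min(1,\sqrt{Lt})\;t^{(\nu-1)/2}\,\eta(\zeta)^2\,d\zeta.$$
For $\zeta\ge-c_\lambda L^2$ the integrand is at most $e^{-2\sqrt{|\zeta|/N}}$, because $\lambda\ge2(\nu+1)$. This function has integral $N$, and $N\min(1,X)\le2L\varepsilon$. For $\zeta<-c_\lambda L^2$ the integrand is at most $\sqrt L\,e^{-2\lambda c_\lambda L}$. The total is at most $C\varepsilon+d^{-c}$. ∎

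### D.4. Proof of Theorem 3

We use the following result.

> **Barron (1993, Theorem 1).** Let $f(y)=\int e^{i\langle w,y\rangle}\,\mathfrak m(dw)$ be real-valued, where $\mathfrak m$ is a complex measure with $C_f=\int\|w\|\,|\mathfrak m|(dw)<\infty$. Let $Q$ be a probability measure on the ball of radius $R$, and let $\varsigma$ be a bounded sigmoidal function. For every $n$ there is $f_n=f(0)+\sum_{i\le n}c_i\,\varsigma(\langle a_i,y\rangle+b_i)$ with $\sum_i|c_i|\le2RC_f$ and $\int(f-f_n)^2dQ\le(2RC_f)^2/n$.

We take $\varsigma(r)=\min(1,\max(r,0))$, which is a difference of two ReLUs.

The function $H(u,\cdot)$ is holomorphic on $\mathrm{Re}\,\theta>-\gamma$. There the argument of $S$ has imaginary part less than $L/4$ in absolute value. By (14) and Cauchy's estimates, $H$ and its first three $u$-derivatives are at most $CL^3B\,|1+\gamma\theta|^{-2}$ on $\mathrm{Re}\,\theta\ge-\gamma/2$.

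Apply Fourier inversion in $u$ and Laplace inversion along $\mathrm{Re}\,\theta=-\gamma/2$. For $\theta\ge0$ this gives
$$H(u,\theta)=\int_{\mathbb R}\int_0^\infty e^{ivu-r\theta}\hat H(v,r)\,dr\,dv,\qquad|\hat H(v,r)|\le\frac{CL^3B}{\gamma}\cdot\frac{e^{-r\gamma/2}}{(1+|v|)^3}.$$
Moreover,
$$e^{-r\theta(y)}=\mathbb E_{w\sim\mathcal N(0,I_d)}\exp\big(i\sqrt{4Lr/d}\,\langle w,y\rangle\big).$$
So each $\tilde f_j$ has the form required by Barron's theorem, with $C_f\le d^CB$.

Choose $R=d^C$ so that $\|y\|>R$ has probability at most $e^{-d}$ at every level. Let $Q$ be the law of $y$ when $s$ is drawn from the normalized measure $\mu$, conditioned on $\|y\|\le R$. With $n=\lceil d^CB^2\rceil$ terms, the error on the ball contributes at most $1/d$ to (1). Outside the ball the network is bounded by $d^CB\le e^{CL^2}$, so that event is negligible.

Combining the $d$ coordinates and using Lemma 5, we obtain a ReLU network with
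$$\text{width}\le d^{C}\varepsilon^{-L/2},\qquad\mathcal R_\nu\le C\varepsilon+Cd^{-c}.$$
Given $m=d^K$, take $\varepsilon=e^{-2(K-K_0)}$. Since $L=\log d+O(1)$ and $K\le\log d$, the width is at most $d^{K-K_0+C'}$, with $C'$ independent of $K_0$. Set $K_0=C'$. If $K$ is at most a small enough multiple of $\log d$, then $\varepsilon\ge\max(d^{-1/4},d^{-c})$. Hence $\mathcal R_\nu\le Ce^{-2K}$. ∎

## E. Conditioning, Depth, and the Uniform Objective

**Proof of Theorem 4(a).** The map $x\mapsto\alpha\sum_j\mathbf m_j\,h_s(\langle\mathbf m_j,x\rangle/\alpha)$ uses $d$ ridge units and has zero excess risk along $\mathbf M$. The function $h_s$ is bounded by $1$ and is $2Ls$-Lipschitz. Interpolate it piecewise linearly on $[-R,R]$ with $d^C$ knots, where $R$ is as in D.4, and extend it by constants. For large enough $C$ the error is negligible. ∎

**Proof of Theorem 4(b).** Take $\varepsilon=d^{-1/4}$ and $S=\ell$, which trivially satisfies (13). Lemma 5 gives $\mathcal R_\nu(\tilde g)\le d^{-c}$. The function $H$ is now bounded and $d^C$-Lipschitz on $\mathbb R\times[0,\infty)$.

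The first hidden layer computes each $y_j$ clipped to $[-R,R]$, together with a piecewise linear interpolant of $\min(y_j^2,R^2)$. Linear combinations of these values give a pair that always lies in a box of side $d^C$. When $\|y\|\le R$, this pair equals $(y_j,\theta(y))$ to any prescribed inverse-polynomial accuracy.

On that box, Jackson's theorem approximates $H(u,\theta)-H(-u,\theta)$ uniformly, to any inverse-polynomial accuracy, by a bivariate trigonometric polynomial of polynomial degree with bounded coefficients. Each of its terms is a ridge function, which we interpolate with polynomially many ReLUs. These units form the second hidden layer, and all resulting errors are negligible. ∎

**Proof of Corollary 1.** Take $k=2$. The averaged excess loss is the sum of its components along $\mathbf M_1$, along $\mathbf M_2$, and along their orthogonal complement. The $\mathbf M_2$ component equals
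$$\frac{\alpha_2^2\,\tau_*}{\tau_{\max}-\tau_{\min}}\,\mathcal R_0(g)=\Theta(d^{-3c_0})\,\mathcal R_0(g).$$
Theorem 1 therefore gives the lower bound.

For the upper bound, estimate each coarse code entry by $\varsigma(3u-1)-\varsigma(-3u-1)$, where $u$ is the corresponding coordinate of $\mathbf M_1^\top x_\tau/\alpha_1$. This uses $4d$ ReLUs. The estimate is exact unless the noise in $u$ exceeds $1/3$ in absolute value. The coarse error is thus at most
$$Cd\,e^{-\alpha_1^2/(18\tau_{\max}^2)}=O(d^{-4}),$$
which is $o(d^{-3c_0}m^{-2/\log d})$ in the stated range.

If $m-4d\ge d^{K_0}$, spend the remaining neurons on the network of Theorem 3, whose output lies in the span of $\mathbf M_2$. Otherwise output zero along $\mathbf M_2$. In that case $\mathcal R_0\le C$ by (3), and $m^{-2/\log d}\ge c$. ∎
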